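\documentclass[a4paper, 11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, mathtools, booktabs}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of the convergence rates of expected improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Expected improvement is a standard method for minimizing a function whose
  values are costly to obtain. Bull (2011) proved that, with a fixed
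  Gaussian-process prior of smoothness $\nu$ in $d$ dimensions, its error
  after $n$ observations is $O(n^{-(\nu \wedge 1)/d})$, up to a logarithmic
  factor, uniformly over balls in the reproducing-kernel Hilbert space.

  We derive this theorem in a few lines from one inequality: at each step,
  the error is at most a constant times the kernel distance from the new
  design point to the nearest old one. Among $n$ points some two are close,
  and the rate follows.

  The same inequality gives Bull's rates for estimated priors. With one
  further lemma, we also obtain a self-contained proof of the optimal rate
  $n^{-\nu/d}$, recently established for Mat\'ern priors by Vazquez and Petit.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $f$ be a real function on a compact set $X \subset \R^d$, each value of
which is expensive to compute, and consider the task of finding its minimum.
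The expected-improvement algorithm \citep{mockus, jones} treats $f$ as a draw
from a Gaussian process, and evaluates it next wherever the best value seen so
far is expected to fall the most. This rule looks only one step ahead, and the
true $f$ need not resemble a draw from the prior. It is therefore not obvious
that the minimum will be found, or how quickly.

\citet{vazquezbect} proved convergence for a fixed prior of finite smoothness,
when $f$ belongs to its reproducing-kernel Hilbert space (RKHS). The main
theorem of \citet[Theorem~2]{bull} supplies a rate: for a prior of smoothness
$\nu$, the error is $O(n^{-(\nu \wedge 1)/d})$, up to a logarithmic factor,
uniformly over each ball in the RKHS. Bull bounds the closed form of the
expected improvement from both sides, counts the steps at which the posterior
variance is large, counts those at which the observed improvement is large,
and then finds a step of neither kind.

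Later work has sharpened the conclusion with additional tools.
\citet{wang2025} improve the error bounds by a closer study of the closed
form. \citet{vazquezpetit} reach the optimal rate $n^{-\nu/d}$ for Mat\'ern
priors, controlling the posterior variances through Kolmogorov widths, and so
through estimates from approximation theory. (Our description of their work
follows \citealp[\S1]{liu}, and \citealp[\S\S2--3]{wang2026}.)

Our aim is to make the proof simpler. We show that whenever $x_{n+1}$
maximizes the expected improvement,
\begin{equation}
  \label{eq:intro}
  \min_{i \le n} f(x_i) - \min f \le \frac{R + \sigma}{\Phi(-R/\sigma)}
  \min_{i \le n} \sqrt{2 - 2K_\theta(x_{n+1} - x_i)},
\end{equation}
where $\sigma^2 K_\theta$ is the prior covariance, and $R$ bounds the RKHS
norm of $f$. The design points must thus stay apart for as long as the error
is large, which in a bounded set they cannot do for long. This proves Bull's
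theorem in full, with the same logarithmic factor, and uses neither the closed
form nor either count.

The ingredients of this argument have precedents. The closest is
\citet[Lemmas~9 and~10 of the preprint]{vazquezbect}, who show that the
expected improvement tends to zero along times at which the new point
approaches an old one; our upper bound on the expected improvement is a
quantitative form of their observation. Our lower bound uses the fact that a
posterior draw is optimistic with fixed probability. This idea comes from the
analysis of Thompson sampling \citep{agrawal}, where it appears with the same
constant $\Phi(-R/\sigma)$ in \citet[\S3]{wang2026}. Bounding the number of
steps by showing that design points are separated is familiar from Lipschitz
optimization \citep[see][]{bouttier}. Our contribution is to combine these
ideas into \eqref{eq:intro}, which we have not seen stated before.

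The main symbols are listed in Table~\ref{tab:notation}. We write $\Phi$ for
the standard normal distribution function, $a \wedge b = \min(a, b)$, $a^+ =
\max(a, 0)$, and $\one$ for a vector of ones.

Section~\ref{sec:ei} sets out the model and the algorithm.
Section~\ref{sec:rates} states the results, and Section~\ref{sec:conclusions}
comments on their scope. All proofs are in Appendix~\ref{sec:proofs}; that of
Bull's theorem occupies \S\ref{sec:proofs-rkhs} and \S\ref{sec:proofs-fixed},
and the remainder treats two extensions.

\begin{table}
  \centering
  \begin{tabular}{cl}
    \toprule
    \multicolumn{2}{l}{Section~\ref{sec:ei}} \\
    \midrule
    $x_n$, $z_n$ & design points, and observations $z_n = f(x_n)$ \\
    $z_n^*$, $r_n$ & least of $z_1, \dots, z_n$, and its error $z_n^* - \min f$ \\
    $K$, $\sigma$, $\theta$ & kernel, scale and length-scales of the prior \\
    $\nu$, $\alpha$ & exponents describing the smoothness of $K$ \\
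    $\hat f_n$, $\sigma^2 s_n^2$ & posterior mean and variance \\
    $n_0$ & size of the initial design \\
    \midrule
    \multicolumn{2}{l}{Section~\ref{sec:rates}} \\
    \midrule
    $k_x$ & the function $K_\theta(\,\cdot\, - x)$ \\
    $\Hs_\theta(X)$ & RKHS generated by the $k_x$ \\
    $L_n$ & worst expected error over a ball in $\Hs_\theta(X)$ \\
    \bottomrule
  \end{tabular}
  \caption{Notation}
  \label{tab:notation}
\end{table}

\section{Expected Improvement}
\label{sec:ei}

We work in the setting of \citet[\S2]{bull}. A strategy picks design points
$x_1, x_2, \dots \in X$, possibly at random, and observes $z_n = f(x_n)$
before picking $x_{n+1}$. After $n$ steps it reports the best point so far,
whose value and error are
\[z_n^* \coloneqq \min_{i \le n} z_i, \qquad r_n \coloneqq z_n^* - \min f.\]
The sequence $r_n$ is non-negative and non-increasing.

\subsection{Gaussian Process Models}

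Under the prior $\pi$, the function $f$ is Gaussian, with a constant mean
which is itself given a flat prior, and with covariance $\sigma^2 K_\theta(x -
y)$. Here $\sigma > 0$, $\theta \in (0, \infty)^d$, and
\[K_\theta(t) \coloneqq K(t_1/\theta_1, \dots, t_d/\theta_d),\]
for an even positive-definite function $K$ with $K(0) = 1$. Write $\widehat
K(\xi) = \int e^{-2\pi i \langle t, \xi \rangle} K(t) \, dt$. Bull's
conditions on $K$ are as follows.

\begin{assumption}
  \label{ass:1}
  $K \in C(\R^d) \cap L^1(\R^d)$.
\end{assumption}

\begin{assumption}
  \label{ass:2}
  $\widehat K(\xi)$ is a non-increasing function of $\norm{\xi}$.
\end{assumption}

\begin{assumption}
  \label{ass:3}
  At infinity, $\widehat K(\xi)$ has exact order $\norm{\xi}^{-2\nu - d}$ for
  some $\nu > 0$, or else decays faster than every power, in which case $\nu =
  \infty$.
\end{assumption}

\begin{assumption}
  \label{ass:4}
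  $K$ has continuous derivatives of all orders less than $2\nu$. If $\nu <
  \infty$, it differs from the corresponding Taylor polynomial at $0$ by
  $O(\norm{t}^{2\nu} (-\log \norm{t})^{2\alpha})$ as $t \to 0$, for some
  $\alpha \ge 0$.
\end{assumption}

\noindent
These conditions hold for the Mat\'ern and Gaussian kernels, and we assume them
throughout.

Let $z = (z_i)$, $V = (K_\theta(x_i - x_j))$ and $v = (K_\theta(x - x_i))$,
for $i, j \le n$. Repeated design points are listed only once, so that $V$ is
invertible. The posterior law of $f(x)$ is then $N(\hat f_n(x), \sigma^2
s_n^2(x))$, where \citep[\S2]{jones}
\begin{align}
  \label{eq:mean}
  \hat f_n(x) &\coloneqq \hat\mu_n + v^T V^{-1}(z - \hat\mu_n \one),
  \qquad \hat\mu_n \coloneqq \frac{\one^T V^{-1} z}{\one^T V^{-1} \one}, \\
  \label{eq:var}
  s_n^2(x) &\coloneqq 1 - v^T V^{-1} v
  + \frac{(1 - \one^T V^{-1} v)^2}{\one^T V^{-1} \one}.
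\end{align}
We write $s_n(x; \theta)$ when the length-scales need to be shown.

\subsection{Expected Improvement Strategies}

Let $Z$ be a standard normal variable, and let $\E_Z$ denote expectation over
$Z$ alone. The expected improvement at $x$ is
\begin{equation}
  \label{eq:ei}
  EI_n(x) \coloneqq \E_Z (z_n^* - F_n(x))^+, \qquad
  F_n(x) \coloneqq \hat f_n(x) + \sigma s_n(x) Z.
\end{equation}
From now on $f$ is a fixed function, and the prior serves only to define this
criterion.

\begin{definition}
  \label{def:ei}
  In an $EI(\pi)$ strategy, a fixed number $n_0 \ge 1$ of points are first
  selected without reference to $f$. For each $n \ge n_0$, $x_{n+1}$ is then
  any maximizer of $EI_n$ over $X$.
\end{definition}

The parameters may also be fitted to the data. \citet[Theorem~3]{bull} shows
that maximum likelihood can then prevent convergence, and proposes the
following alternative.

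\begin{definition}
  \label{def:ei-tilde}
  An $EI(\tilde\pi)$ strategy proceeds as in Definition~\ref{def:ei}, but
  computes $EI_n$ with parameters $\hat\theta_n$, $\hat\sigma_n$. We require
  that:
  \begin{enumerate}
    \item $\theta^L \le \hat\theta_n \le \theta^U$ coordinatewise, for fixed
      $\theta^L, \theta^U \in (0, \infty)^d$;
    \item $\hat\sigma_n^2 = (z - \hat\mu_n \one)^T V^{-1} (z - \hat\mu_n
      \one)$, evaluated at $\theta = \hat\theta_n$; and
    \item almost surely, if all observations are equal then the design points
      are dense in $X$.
  \end{enumerate}
\end{definition}

\noindent
The last condition is a rule for breaking ties, which we have stated in the
form used in Bull's proof.

\section{Convergence Rates}
\label{sec:rates}

We first interpret the posterior geometrically, and then use this picture to
bound the error.

\subsection{Reproducing-Kernel Hilbert Spaces}

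For $x \in X$, set $k_x \coloneqq K_\theta(\,\cdot\, - x)$. The RKHS
$\Hs_\theta(X)$ is the Hilbert space of functions on $X$ in which the $k_x$
have dense span, and $f(x) = \langle f, k_x \rangle$ for every member $f$
\citep{aronszajn}. We denote its norm by $\norm{\,\cdot\,}_\theta$. In
particular,
\begin{equation}
  \label{eq:distance}
  \norm{k_x}_\theta = 1, \qquad
  \norm{k_x - k_y}_\theta^2 = 2 - 2K_\theta(x - y),
\end{equation}
so each $f \in \Hs_\theta(X)$ is continuous, and bounded by $\norm{f}_\theta$.

The following lemma is the classical fact that $\hat f_n$ is the best linear
unbiased predictor. We verify it in the appendix.

\begin{lemma}
  \label{lem:projection}
  Let $f \in \Hs_\theta(X)$, $x \in X$, and let $p$ be the orthogonal
  projection of $k_x$ onto the affine hull of $k_{x_1}, \dots, k_{x_n}$. Then
  \[\hat f_n(x) = \langle f, p \rangle, \qquad
  s_n(x) = \norm{k_x - p}_\theta.\]
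  Consequently, $\abs{f(x) - \hat f_n(x)} \le \norm{f}_\theta \, s_n(x)$.
\end{lemma}

\subsection{Fixed Parameters}

Our basic result is the inequality \eqref{eq:intro}. It concerns a single
step, and places no condition on how the earlier points were chosen.

\begin{theorem}
  \label{thm:separation}
  If $\norm{f}_\theta \le R$, and $x_{n+1}$ maximizes $EI_n$, then
  \[r_n \le \frac{R + \sigma}{\Phi(-R/\sigma)}
  \min_{i \le n} \norm{k_{x_{n+1}} - k_{x_i}}_\theta.\]
\end{theorem}

The reason is that at a minimizer of $f$, the posterior gives probability at
least $\Phi(-R/\sigma)$ to an improvement of $r_n$ or more. Close to an old
point $x_i$, it expects a value close to $z_i$, which is no improvement at
all.

Define the loss of a strategy $u$ over a ball of radius $R$ by
\[L_n(u, \Hs_\theta(X), R) \coloneqq \sup_{\norm{f}_\theta \le R} \E_f^u[r_n],\]
the expectation being over any randomness in $u$. Applying
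Theorem~\ref{thm:separation} to one close pair of design points gives the main
theorem.

\begin{theorem}[\citealp{bull}, Theorem~2]
  \label{thm:rates}
  If $\pi$ has length-scales $\theta$, then for every $R > 0$,
  \[L_n(EI(\pi), \Hs_\theta(X), R) =
  \begin{cases}
    O(n^{-\nu/d} (\log n)^\alpha), & \nu \le 1, \\
    O(n^{-1/d}), & \nu > 1.
  \end{cases}\]
\end{theorem}

The bound holds on every run of the algorithm, with a constant that does not
depend on the positions of the initial points, or on how ties are broken.

It is worth locating the saving over the original proof. Bull bounds
$EI_n(x_{n+1})$ by a sum of two terms, the observed improvement and a multiple
of $s_n(x_{n+1})$, and must then find a time when both are small. We compare
the posterior at $x_{n+1}$ with an old observation $z_i$, rather than the new
one $z_{n+1}$, and a single distance controls everything. For the bound from
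below, Bull derives two estimates from the function $t\Phi(t) + \Phi'(t)$, and
eliminates $s_n$ between them; here Markov's inequality suffices.

\subsection{Estimated Parameters}

Since Theorem~\ref{thm:separation} involves only one step, the parameters are
free to change between steps. We need only keep its constant bounded, which
the estimates in Definition~\ref{def:ei-tilde} do as soon as two different
values have been observed.

\begin{theorem}[\citealp{bull}, Theorem~4]
  \label{thm:estimated}
  Let $f \in \Hs_{\theta^U}(X)$. Under $EI(\tilde\pi)$, almost surely
  \[r_n =
  \begin{cases}
    O(n^{-\nu/d} (\log n)^\alpha), & \nu \le 1, \\
    O(n^{-1/d}), & \nu > 1.
  \end{cases}\]
\end{theorem}

\noindent
As in Bull's statement, the implied constant is random, and depends on $f$.

\subsection{Optimal Rates}

For $\nu < \infty$, no strategy has loss of smaller order than $n^{-\nu/d}$
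when $X$ has non-empty interior \citep[Theorem~1]{bull}. A single pair of
points cannot detect smoothness beyond $\nu = 1$. We can, however, reach this
rate if we replace the distance between two of the $k_{x_i}$ by the volume
spanned by many.

\begin{theorem}
  \label{thm:optimal}
  Let $\nu < \infty$.
  \begin{enumerate}
    \item If $\pi$ has length-scales $\theta$, then $L_n(EI(\pi),
      \Hs_\theta(X), R) = O(n^{-\nu/d})$ for every $R > 0$.
    \item If $f \in \Hs_{\theta^U}(X)$, then under $EI(\tilde\pi)$, almost
      surely $r_n = O(n^{-\nu/d})$.
  \end{enumerate}
  When $\nu = \infty$, both claims hold with any finite exponent in place of
  $\nu$.
\end{theorem}

For fixed Mat\'ern priors, this rate is due to \citet{vazquezpetit}, and we
likewise proceed by bounding the posterior variances along an arbitrary
sequence of points. Bounds of that kind come from greedy approximation
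\citep{devore, santin}, and can also be derived from estimates of information
gain \citep{iwazaki}, whose sharp orders are given by \citet{janz}. We include
the theorem because the bound we need has a short direct proof. This expands
the kernel in a Fourier series, using the periodic continuation of
\citet{bachmayr}, and requires no widths or interpolation estimates.

\section{Conclusions}
\label{sec:conclusions}

We have traced Bull's rates to one property of expected improvement: it does
not return close to an old design point until its error is small. The proof of
this property uses little of the model. It applies unchanged to non-stationary
kernels, and to priors of mean zero, for which the affine hull becomes a
linear span. If $x_{n+1}$ attains only a fraction $\eta$ of the largest
expected improvement, the constant is divided by $\eta$.

We have considered only upper bounds for the unmodified algorithm, and have
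not revisited Bull's minimax lower bound, his counterexample for maximum
likelihood, or his $\varepsilon$-greedy strategies. Our constant, like his,
grows very rapidly with $R/\sigma$. The proof shows where this growth comes
from: $\Phi(-R/\sigma)$ is all the probability the posterior is guaranteed to
place at or below the true value of the minimum.

\appendix

\section{Proofs}
\label{sec:proofs}

The subsections below follow those of Section~\ref{sec:rates}.

\subsection{Reproducing-Kernel Hilbert Spaces}
\label{sec:proofs-rkhs}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
  Write $p = \sum_i \lambda_i k_{x_i}$, with $\one^T \lambda = 1$. As $p -
  k_x$ is orthogonal to each $k_{x_i} - k_{x_j}$, the products $\langle p -
  k_x, k_{x_i} \rangle$ have a common value $\gamma$. Thus $V\lambda - v =
  \gamma \one$, giving
  \[\lambda = V^{-1}(v + \gamma \one), \qquad
  \gamma = \frac{1 - \one^T V^{-1} v}{\one^T V^{-1} \one}.\]
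  On substituting, $\langle f, p \rangle = \lambda^T z$ becomes
  \eqref{eq:mean}, and $\norm{k_x - p}_\theta^2 = 1 - \lambda^T v + \gamma$
  becomes \eqref{eq:var}. The last claim is the Cauchy--Schwarz inequality for
  $\langle f, k_x - p \rangle$.
\end{proof}

\subsection{Fixed Parameters}
\label{sec:proofs-fixed}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
  Let $x^*$ minimize $f$. On the event $Z \le -R/\sigma$,
  Lemma~\ref{lem:projection} gives $F_n(x^*) \le \hat f_n(x^*) - R s_n(x^*)
  \le f(x^*)$, so that $z_n^* - F_n(x^*) \ge r_n$. Hence
  \begin{equation}
    \label{eq:lower}
    \Phi(-R/\sigma) \, r_n \le EI_n(x^*) \le EI_n(x_{n+1}).
  \end{equation}
  Now let $x = x_{n+1}$, and take $p$ as in Lemma~\ref{lem:projection}. For
  any $i \le n$ we have $z_n^* \le z_i$, so
  \[EI_n(x) \le \E_Z \abs{z_i - F_n(x)}
  \le R \norm{k_{x_i} - p}_\theta + \sigma \norm{k_x - p}_\theta.\]
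  These two norms are the legs of a right triangle with hypotenuse $\norm{k_x
  - k_{x_i}}_\theta$, so $EI_n(x) \le (R + \sigma) \norm{k_x -
  k_{x_i}}_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
  Let $\norm{f}_\theta \le R$ and $n > n_0$. Enclose $X$ in a cube of side
  $D$, and cut it into $m^d$ equal cubes, where $m = \lfloor (n - n_0)^{1/d}
  \rfloor$. The list $x_{n_0}, \dots, x_n$ has more than $m^d$ terms, so two
  of them, $x_i$ and $x_j$ with $i < j$, lie in the same small cube. Then
  $\norm{x_j - x_i} \le D\sqrt{d}/m = O(n^{-1/d})$. As $j > n_0$, the point
  $x_j$ maximizes $EI_{j-1}$, and by Theorem~\ref{thm:separation} and
  \eqref{eq:distance},
  \begin{equation}
    \label{eq:pair}
    r_n \le r_{j-1} \le \frac{R + \sigma}{\Phi(-R/\sigma)}
    \sqrt{2 - 2K_\theta(x_j - x_i)}.
  \end{equation}
  Since $K$ is even, its Taylor polynomials at $0$ have no linear term. By
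  Assumption~\ref{ass:4}, as $t \to 0$ we therefore have
  \[1 - K(t) =
  \begin{cases}
    O(\norm{t}^{2\nu} (-\log \norm{t})^{2\alpha}), & \nu \le 1, \\
    O(\norm{t}^2), & \nu > 1.
  \end{cases}\]
  Both bounds increase with $\norm{t}$ near $0$, so \eqref{eq:pair} gives the
  stated rates, uniformly over $f$ and over runs of the strategy.
\end{proof}

\subsection{Estimated Parameters}

We begin by comparing different length-scales, using the same Fourier
inequality as \citet[Lemma~4]{bull}.

\begin{lemma}
  \label{lem:parameters}
  Let $f \in \Hs_{\theta^U}(X)$, $\kappa^2 = \prod_{i=1}^d
  (\theta_i^U/\theta_i^L)$, and $S = \kappa \norm{f}_{\theta^U}$.
  \begin{enumerate}
    \item If $\theta^L \le \theta \le \theta^U$, then $\norm{f}_\theta \le S$,
      and $s_n(x; \theta) \le \kappa s_n(x; \theta^L)$.
    \item If $i, j \le n$, then $\frac12 \abs{z_i - z_j} \le \hat\sigma_n \le
      S$.
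  \end{enumerate}
\end{lemma}

\begin{proof}
  For finitely many $a_j \in \R$ and $y_j \in X$, Fourier inversion gives
  \[Q(\theta)^2 \coloneqq \Big\lVert \sum_j a_j K_\theta(\,\cdot\, - y_j)
  \Big\rVert_\theta^2 = \int \Big\lvert \sum_j a_j e^{2\pi i \langle y_j, \xi
  \rangle} \Big\rvert^2 \widehat K_\theta(\xi) \, d\xi.\]
  Here $\widehat K_\theta(\xi) = (\prod_i \theta_i) \widehat K(\theta_1 \xi_1,
  \dots, \theta_d \xi_d)$, so by Assumption~\ref{ass:2},
  \[Q(\theta) \le \kappa Q(\theta^L), \qquad
  Q(\theta^U) \le \kappa Q(\theta).\]
  By Lemma~\ref{lem:projection}, $s_n(x; \theta)$ is the minimum of
  $Q(\theta)$ over a set of coefficients not depending on $\theta$, so the
  first inequality gives the claim for $s_n$. The second gives $\abs{\sum_j
  a_j f(y_j)} \le S Q(\theta)$. Thus $k_y \mapsto f(y)$ extends to a linear
  functional on $\Hs_\theta(X)$ of norm at most $S$, whose Riesz
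  representative is $f$.

  For the second part, take $\theta = \hat\theta_n$, $a = V^{-1}(z - \hat\mu_n
  \one)$, and $g = \sum_i a_i k_{x_i}$. As $\one^T a = 0$,
  \[\hat\sigma_n^2 = \norm{g}_\theta^2 = a^T z = \langle f, g \rangle
  \le S \hat\sigma_n.\]
  Also $g(x_i) = z_i - \hat\mu_n$, so $\abs{z_i - z_j} \le 2\norm{g}_\theta =
  2\hat\sigma_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimated}]
  If $f$ is constant, then $r_n = 0$. Otherwise $f$, being continuous, is not
  constant on any dense set, so almost surely $U \coloneqq \frac12 \abs{z_T -
  z_1} > 0$ for some $T$. Set $T' = \max(T, n_0)$. For $n \ge T'$,
  Lemma~\ref{lem:parameters} gives
  \begin{equation}
    \label{eq:parameters}
    \norm{f}_{\hat\theta_n} \le S, \qquad U \le \hat\sigma_n \le S.
  \end{equation}
  We may then repeat the proof of Theorem~\ref{thm:rates} with $T'$ in place
  of $n_0$. This yields \eqref{eq:pair}, with constant $2S/\Phi(-S/U)$ and
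  length-scales $\hat\theta_{j-1}$. As these length-scales are at least
  $\theta^L$, the rates follow as before.
\end{proof}

\subsection{Optimal Rates}

Fix a finite $\nu > 0$ for which $\widehat K(\xi) = O(\norm{\xi}^{-2\nu-d})$.
The next lemma takes the place of the close pair.

\begin{lemma}
  \label{lem:volume}
  There is a constant $C$, depending only on $X$, $K$, $\nu$ and $\theta$,
  such that for any sequence $x_n \in X$ and any $N \in \N$, fewer than $N$
  times $n \ge 1$ satisfy $s_n(x_{n+1}; \theta) > C N^{-\nu/d}$.
\end{lemma}

\begin{proof}
  We first expand the kernel. Let $\chi$ be a smooth, even, real function,
  equal to $1$ on $X - X$, and compactly supported in a cube $(-\ell/2,
  \ell/2)^d$. The Fourier transform of $\chi K_\theta$ is $\widehat\chi *
  \widehat K_\theta$. Like $\widehat K_\theta$, it is bounded by a multiple of
  $(1 + \norm{\xi})^{-2\nu-d}$, since $\widehat\chi$ decays faster than every
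  power, and $1 + \norm{\xi} \le (1 + \norm{\xi - \eta})(1 + \norm{\eta})$.
  The Fourier series of $\chi K_\theta$ on the cube thus converges absolutely.
  List its frequencies $\xi_1, \xi_2, \dots \in \ell^{-1} \Z^d$ in order of
  norm, so that $m = O((1 + \norm{\xi_m})^d)$. Setting $e_m(x) = e^{2\pi i
  \langle x, \xi_m \rangle}$ and $q = 1 + 2\nu/d$, we obtain
  \[K_\theta(x - y) = \sum_{m=1}^\infty c_m e_m(x) \overline{e_m(y)},
  \qquad x, y \in X,\]
  with real coefficients satisfying $\abs{c_m} \le A m^{-q}$ for a constant
  $A$.

  Given times $n_1 < \dots < n_N$, set $y_j = x_{n_j + 1}$, and let $G$ be the
  Gram matrix of the vectors $k_{y_j} - k_{x_1}$. By Gram--Schmidt, $\det G$
  is the product over $j$ of the squared distance from $k_{y_j}$ to the affine
  hull of $k_{x_1}, k_{y_1}, \dots, k_{y_{j-1}}$. The points $x_1, y_1, \dots,
  y_{j-1}$ have all been observed by time $n_j$, so by
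  Lemma~\ref{lem:projection},
  \[\prod_{j=1}^N s_{n_j}^2(y_j) \le \det G.\]

  On the other hand, $G = \sum_m c_m w_m w_m^*$, where $w_m = (e_m(y_j) -
  e_m(x_1))_{j=1}^N$ satisfies $\norm{w_m}^2 \le 4N$. For a Hermitian matrix
  $B \succeq I$, and any vector $w$,
  \[\det(B + ww^*) = (1 + w^* B^{-1} w) \det B \le (1 + \norm{w}^2) \det B.\]
  The determinant is monotone on positive semi-definite matrices, so adding
  one term at a time,
  \begin{align*}
    \det(N^{q-1} G)
    &\le \det\Big(I + N^{q-1} \sum_m \abs{c_m} w_m w_m^*\Big) \\
    &\le \prod_{m=1}^\infty \big(1 + 4A(N/m)^q\big)
    \le \exp\Big(N \int_0^\infty \log(1 + 4At^{-q}) \, dt\Big).
  \end{align*}
  The integral is finite as $q > 1$; call it $2 \log C$. Then $\det G \le
  (CN^{-\nu/d})^{2N}$, and so $s_{n_j}(y_j) \le CN^{-\nu/d}$ for some $j$.
\end{proof}

It remains to show that each step of small variance removes a fixed fraction
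of the excess error.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
  Let $\norm{f}_\theta \le R$, and $\delta = \Phi(-R/\sigma)$. For $n \ge
  n_0$, by \eqref{eq:lower} and Lemma~\ref{lem:projection},
  \begin{align*}
    \delta r_n \le EI_n(x_{n+1})
    &\le (z_n^* - z_{n+1})^+ + \E_Z \abs{z_{n+1} - F_n(x_{n+1})} \\
    &\le r_n - r_{n+1} + (R + \sigma) s_n(x_{n+1}).
  \end{align*}
  Given $N \in \N$, set $b = (R + \sigma) C N^{-\nu/d} / \delta$. By
  Lemma~\ref{lem:volume}, at least $N$ of the times $n_0 \le n < n_0 + 2N$
  have $s_n(x_{n+1}) \le CN^{-\nu/d}$, and at each of these,
  \[(r_{n+1} - b)^+ \le (1 - \delta)(r_n - b)^+.\]
  At the other times, $(r_n - b)^+$ does not increase. Since $r_{n_0} \le 2R$,
  \[r_{n_0 + 2N} \le b + 2R(1 - \delta)^N = O(N^{-\nu/d}),\]
  uniformly in $f$. As $r_n$ is non-increasing, the first claim follows.

  For the second, we may assume $f$ is not constant, so that almost surely
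  \eqref{eq:parameters} holds from some time $T'$ onwards. For $n \ge T'$, the
  first display above and Lemma~\ref{lem:parameters} then give
  \[\Phi(-S/U) \, r_n \le r_n - r_{n+1} + 2S\kappa \, s_n(x_{n+1}; \theta^L).\]
  We conclude in the same way, starting from time $T'$, and applying
  Lemma~\ref{lem:volume} with length-scales $\theta^L$.
\end{proof}

\end{document}
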